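# Vouchers When Students Disagree About Schools: An Approximation Scheme and an Exact Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Schools admit by a single exam, which understates the potential of disadvantaged students by a fixed amount. A planner can remove this bias for some of them with vouchers. Faenza, Gupta, Vuorinen and Zhang found optimal score ranges for vouchers when all students rank schools identically and potentials are Pareto. They left heterogeneous preferences and other distributions open. We study both in finite markets with independent potentials and arbitrary preference lists and capacities.

**Methodology/results:** We prove that serial dictatorship is stable on average, uniformly over all markets, under small perturbations of independent picking times with bounded densities. This gives an approximation scheme for average mistreatment. It finds a score-based voucher lottery within an additive $\varepsilon$ of the best one, using a number of simulations independent of the size of the market. It needs a positive lower bound on the disadvantaged share and bounded dependence between preferences and potential, and its constant is doubly exponential.

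When preferences carry no information about potential, we also determine exactly the largest mistreatment that any preference profile can cause a student under a given lottery. For every unimodal density of potentials, we give the lottery that minimizes it in closed form.

**Managerial implications:** A planner who knows the preferences loses arbitrarily little by using individually fair lotteries from a fixed finite list. A planner who does not, and who faces a unimodal density, best protects the worst-off student by randomizing around the mode. A deterministic band of average performers can leave that student with a worse guarantee than no program at all.

## 1 Introduction

When admission depends on one exam, unequal preparation becomes unequal access. Faenza, Gupta, Vuorinen and Zhang (2020), hereafter FGVZ, propose to act before the exam. A limited number of disadvantaged students receive vouchers for training, which let them score at their true potential. The goal is to reduce *mistreatment*: how much worse a student's school is than the one she would attend without bias. FGVZ conclude that vouchers should go to average performers.

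Their theorems assume that everyone ranks the schools in the same way, so that a student's school is a function of her rank. Heterogeneous preferences appear in their experiments, and the corresponding theory is posed as an open question in their final section.

The difficulty is that a voucher then starts a chain of reassignments. Its recipient takes one seat and releases another, and both changes propagate through the lists of later students. Who gains depends on the entire preference profile. We show that these chains can be controlled in every market, however many schools it has.

### 1.1 Contributions

Throughout, potentials are independent and a program assigns vouchers by a lottery that depends only on the score.

1. **Stability of serial dictatorship.** Suppose that picking times are independent with bounded densities, and that each moves by $\delta$ in expectation. Then the average student's loss changes by $O((\ln(1/\delta))^{-1/5})$ (Theorem 2). The bound does not depend on the lists, the capacities or the size of the market.

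2. **Near-optimal programs for a known market.** One finite list of Lipschitz lotteries contains an $\varepsilon$-optimal program for every market, potential distribution and budget (Theorem 5). The list depends only on $\varepsilon$, a lower bound on the disadvantaged share, and a bound on the dependence between preferences and potential. The benchmark is the best of all measurable score-based programs.

3. **The exact worst case.** When preferences carry no information about potential, we give a formula for the worst mistreatment of a student over all markets (Theorem 3). It lies between the Kolmogorov and total variation distances of the two groups' score distributions.

4. **The optimal program for an unknown market.** If in addition the density is unimodal, the best guarantee with budget $c$ is
$$\max_{k\ge1}\frac{Q_k-c}{k},$$
where $Q_k$ is the largest mass of an interval $k$ times as long as the bias. An explicit lottery attains it (Theorem 6). This lottery need not be incentive compatible, but divisible vouchers achieve the same guarantee with incentive compatibility (Proposition 7).

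Section 2 gives the model and Section 3 analyzes the effect of bias. Sections 4 and 5 treat known and unknown markets. Section 6 evaluates the formulas and Section 7 discusses limitations. Proofs are in the appendices.

### 1.2 Related Work

The multiplicative bias model is due to Kleinberg and Raghavan (2018). Vouchers, mistreatment and the incentive notion used here come from FGVZ. Celis, Kumar, Vishnoi and Xu (2024) study biased scores with several institutions and identically distributed preference lists. They intervene through constraints on admissions. Kumar and Vishnoi (2025) analyze two institutions with biased and correlated evaluations. We know of no earlier optimality guarantee for pre-admission interventions that covers arbitrary preference profiles.

Large-market analyses such as Che and Kojima (2010) and Azevedo and Leshno (2016) keep the number of schools fixed. Vijaykumar (2021) proves that cutoffs of random serial dictatorship concentrate, for arbitrary preferences, when the numbers $m$ of schools and $n$ of students satisfy $m\ln m\ll n$. We allow unit capacities, where cutoffs need not concentrate.

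The sensitivity of random greedy algorithms to a single change is studied by Censor-Hillel, Haramaty and Karnin (2016) and by Varma and Yoshida (2019). In Theorem 2 every student may move, so adding up single changes gives no useful bound.

Our proofs use several standard devices: deleting one agent to gain independence, thinning, a square-function estimate, and monotone rearrangement. The monotonicity in Lemma 8 and the nested lists in our lower bounds are in the style of Karp, Vazirani and Vazirani (1990).

## 2 A matching market with heterogeneous preferences

There are $n$ students, divided into advantaged students $G_1$ and disadvantaged students $G_2$. Let $p=|G_2|/n$. Schools have positive integer capacities.

Each student has a strict list of acceptable schools and a *loss* in $[0,1]$ for each of them. Losses do not decrease down the list, and being unmatched has loss $1$. The main example is the *list-position loss*, which is $(j-1)/k$ for the $j$-th of $k$ listed schools. Students choose in decreasing order of score, each taking her best school with a free seat. This serial dictatorship gives the unique stable matching.

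**Potentials.** Fix a density $f$ on $\mathbb R$ with distribution function $F$, and write $\bar F=1-F$. The potentials $X_i$ are independent.

- A market is *uncorrelated* if every $X_i$ has density $f$. The lists of the two groups may still differ arbitrarily.
- A market is *$C$-correlated* if $X_i$ has density $w_if$, where $\sup w_i$ plus the total variation of $w_i$ is at most $C$. Here students with different lists may have different distributions of potential.

Uncorrelated markets are $1$-correlated.

**Bias and vouchers.** Fix a bias $h>0$. A *program* is a measurable function $\rho:\mathbb R\to[0,1]$, chosen before potentials are drawn. Each $i\in G_2$ independently receives a voucher with probability $\rho(X_i)$. Her score is $Y_i=X_i$ if she receives one and $Y_i=X_i-h$ otherwise. Students in $G_1$ score $X_i$. Since $h$ is known, $\rho$ can be applied to the observed biased score.

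The *cost* of $\rho$ is $\int\rho f$. This is the expected share of $G_2$ that is treated whenever the $w_i$ average to $1$ over $G_2$.

On a logarithmic scale this model includes multiplicative bias. Pareto$(1,\alpha)$ potentials with bias factor $\beta$, as in FGVZ, correspond to $f(x)=\alpha e^{-\alpha x}$ for $x\ge0$ and $h=\ln(1/\beta)$.

**Definition 1 (Mistreatment).** For $i\in G_2$, let
$$m_i^\rho(x)=\Big(\mathbb E[\text{loss of $i$ under }\rho\mid X_i=x]-\mathbb E[\text{loss of $i$ without bias}\mid X_i=x]\Big)^+ .$$
Her *total mistreatment* is $\sigma_i(\rho)=\mathbb E\,m_i^\rho(X_i)$. The *average mistreatment* $\sigma(\rho)$ is the mean of $\sigma_i(\rho)$ over $G_2$.

Take $n$ unit-capacity schools, one common complete list and list-position losses. In an uncorrelated market with fixed $p$, $\sigma$ then converges as $n\to\infty$ to the positive area under the mistreatment curve of FGVZ.

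## 3 Impact of Bias on Students

### 3.1 The average student

The first result concerns serial dictatorship in general. Students receive times in $[0,1]$ and pick in increasing order of time.

**Theorem 2 (Stability).** *There is an absolute constant $K_0$ with the following property. Fix any lists, losses and capacities. Let the pairs $(T_i,T_i')\in[0,1]^2$ be independent across students. Suppose that each $T_i$ and each $T_i'$ has a density bounded by $C$, and that $\mathbb E|T_i-T_i'|\le\delta$, where $0<\delta<1$. Let $L_i$ and $L_i'$ be the losses of $i$ under the times $T$ and $T'$. Then*
$$\frac1n\sum_i\mathbb E|L_i-L_i'|\le \frac{K_0\,C}{(\ln(1/\delta))^{1/5}} .$$

The proof, in Appendix A, compares the times at which each seat is taken in the two runs. Call the difference the seat's *delay*. We show that a student is hardly more likely to take a seat with delay above $Ra$ in the run where it goes early than a seat with delay above $a$ in the run where it goes late. Summing over students and over geometrically spaced scales $a$ leaves few seats whose delay straddles a given time.

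### 3.2 The worst-off student

In an uncorrelated market, the score $Y$ of a disadvantaged student has density
$$f_\rho(y)=\rho(y)f(y)+(1-\rho(y+h))f(y+h).$$
Write $F_\rho$ for its distribution function and $\bar F_\rho=1-F_\rho$. The Kolmogorov and total variation distances between the two groups' scores are
$$\Gamma(\rho)=\sup_z\big(\bar F(z)-\bar F_\rho(z)\big)=\sup_z\int_z^{z+h}(1-\rho)f,\qquad \mathrm{TV}(\rho)=\int(f-f_\rho)^+ .$$
Define
$$A(y)=\int_y^\infty\max\{f,f_\rho\},\qquad \Lambda(\rho)=\Pr[A(Y)>1].$$
With common preferences, the rank of a score $y$ is a weighted average of $\bar F(y)$ and $\bar F_\rho(y)$. The function $A$ instead counts, at each score, whichever group is denser there.

**Theorem 3.** *For every $f$, $h$ and $\rho$, the supremum of $\sigma_i(\rho)$ over all uncorrelated markets and all $i\in G_2$ equals $\Lambda(\rho)$. It is unchanged if we require list-position losses and fix any rational $p\in(0,1)$. Moreover,*
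$$\Gamma(\rho)\le\Lambda(\rho)\le\mathrm{TV}(\rho).$$

The average in Theorem 2 therefore cannot be replaced by a maximum. Let $f$ be uniform on $[0,1]$, let $1/h$ be an even integer, and give vouchers on $[0,h)\cup[2h,3h)\cup\cdots$. No score is more than $h$ from its potential. But $f_\rho$ alternates between $2$ and $0$, so $A(y)=\frac32(1-y)+O(h)$ on $[0,1]$, and $\Lambda\to1/3$ as $h\to0$.

**Example 4 (A band can backfire).** Let $f$ be standard normal, with distribution function $\Phi$, and let $h=1/2$. Without vouchers,
$$\Lambda=\Gamma=\mathrm{TV}=2\Phi(1/4)-1\approx0.197.$$
Now give vouchers on $[0,1/2]$, at cost about $0.191$. These are the students most displaced under common preferences.

Then $f>f_\rho$ exactly on $(-1/2,0)\cup(1/2,\infty)$, up to endpoints, and $\mathrm{TV}=\Phi(1)-1/2$. For $y\le-1/2$ we have $A(y)=\bar F_\rho(y)+\mathrm{TV}$, and $A(-1/2)=1/2+\mathrm{TV}<1$. Hence $\Lambda=\mathrm{TV}\approx0.341$.

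## 4 Centralized Interventions in a Known Market

Suppose the planner knows the lists, losses and capacities, can sample potentials, and can evaluate $F$. A program might exploit the market through very fine changes of $\rho$. The next result shows that this gains almost nothing on average.

**Theorem 5.** *There is an absolute constant $K_1$ with the following property. Let $C\ge1$ and $p_0,\varepsilon\in(0,1)$, and set*
$$J=\big\lceil\exp\big((K_1C/(p_0\varepsilon))^5\big)\big\rceil .$$
*There is an explicit list $\mathcal R$ of at most $(J+1)^J$ functions $r:[0,1]\to[0,1]$, each $J^2$-Lipschitz, such that the following hold for every $f$, every $h$ and every $C$-correlated market with $p\ge p_0$.*

1. *For every program $\rho$ there is $r\in\mathcal R$ such that $r\circ F$ costs no more than $\rho$ and $\sigma(r\circ F)\le\sigma(\rho)+\varepsilon$. If $\rho$ is nondecreasing, $r$ can be taken nondecreasing.*
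2. *Given a budget $c$, a randomized algorithm returns a program of cost at most $c$ whose average mistreatment is, with probability at least $0.99$, within $2\varepsilon$ of the infimum over all such programs. The number of serial dictatorships it simulates depends only on $C$, $p_0$ and $\varepsilon$.*

One simulation takes a sort and a single pass through the lists. For fixed parameters, the running time is therefore nearly linear in the size of the market.

FGVZ call a program *individually fair* if it is Lipschitz in the potential. When $f$ is bounded, every $r\circ F$ has this property, with a constant that does not depend on the lists or capacities.

## 5 Voucher Distribution When Preferences Are Unknown

Vouchers are usually awarded before students submit their lists. We now look for the program with the best guarantee over all uncorrelated markets.

### 5.1 The optimal lottery

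Assume that $f$ is *unimodal*: nondecreasing up to some point and nonincreasing after it. This includes the Pareto model and every log-concave density.

Let $Q_k$ be the largest mass of an interval of length $kh$, with $Q_0=0$, and let $q_k=Q_k-Q_{k-1}$. For a budget $c\in[0,1)$, set
$$\lambda^*=\max_{k\ge1}\frac{Q_k-c}{k},$$
and let $k^*$ attain the maximum.

Let $f_k(x)$ be the $k$-th largest of the numbers $f(x+jh)$, $j\in\mathbb Z$. Appendix D shows that $\lambda^*=sq_{k^*}+(1-s)q_{k^*+1}$ for some $s\in[0,1]$. Define
$$\ell=sf_{k^*}+(1-s)f_{k^*+1},\qquad \rho^*=\Big(1-\frac{\ell}{f}\Big)^+,$$
with $\rho^*=0$ where $f=0$. This lottery cuts the density of untreated students down to the $h$-periodic ceiling $\ell$.

**Theorem 6.** *Let $f$ be unimodal and $c\in[0,1)$. All markets below are uncorrelated.*

1. *The program $\rho^*$ has cost $c$. It vanishes almost everywhere outside an interval of length $k^*h$ on which $f$ is highest. In every market, $\sigma_i(\rho^*)\le\lambda^*$ for every $i\in G_2$.*
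2. *For every $\eta>0$ there is a single market in which every program of cost at most $c$ has $\sigma(\rho)\ge\lambda^*-\eta$. For every rational $p\in(0,1)$ there is also a single market with share $p$ in which every such program has $\max_i\sigma_i(\rho)\ge\lambda^*-\eta$.*
3. *For every rational $p\in(0,1)$ and every program of cost at most $c$, the supremum of $\sigma(\rho)$ over markets with share $p$ is at least $(1-e^{-(1-p)/p})\lambda^*$.*

Thus $\rho^*$ is exactly minimax for the worst-off student at every rational share $p$. It is exactly minimax for the average when $p$ is unrestricted, and within the factor in part 3 when $p$ is fixed. By part 2, learning the market first would not improve the exact guarantees.

In the Pareto model, write $b=\beta^\alpha$. Then $Q_k=1-b^k$, and a student whose potential on the original scale lies in $[\beta^{-(k-1)},\beta^{-k})$ receives a voucher with probability
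$$\Big(1-\frac{\lambda^*}{(1-b)b^{k-1}}\Big)^+ .$$
For $c\le(1-b)^2$ this is a uniform lottery on $[1,1/\beta)$, and $\lambda^*=1-b-c$.

### 5.2 Incentive compatibility

As in FGVZ, a student with potential $x$ may present any $x'<x$, and is then treated as if her potential were $x'$. A program is *incentive compatible* if doing so never lowers her expected loss.

**Proposition 7.**

1. *A nondecreasing program is incentive compatible in every market. A program that is incentive compatible in every uncorrelated market is nondecreasing on each open interval where $f>0$.*
2. *In the Pareto model, the least value of $\Lambda$ among nondecreasing programs of cost at most $c$ is $(1-c)(1-b)$. The uniform lottery attains it.*
3. *Suppose that vouchers are divisible, so that a fraction $\varphi$ of a voucher raises a score by $\varphi h$. For every $\rho$ there is a deterministic allocation of the same cost that is incentive compatible in every market and has $\sigma_i\le\Lambda(\rho)$ for all $i\in G_2$ in every uncorrelated market.*

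By part 1, the algorithm of Theorem 5 can be restricted to programs that are incentive compatible in every market. It then competes with the best nondecreasing program.

## 6 Numerical Illustration

We evaluate the formulas at the parameters FGVZ fit to New York City: $\alpha=8.856$ and $\beta=0.882$, so $b\approx0.329$. No new data are used. The table reports $\Lambda$. The second row uses the theoretical bands in their Table 1 and the bound $\Lambda\ge\Gamma$.

| Program | $c=0.1$ | $c=0.4$ |
|---|---|---|
| No vouchers | 0.671 | 0.671 |
| Band of FGVZ | at least 0.599 | at least 0.437 |
| Uniform lottery | 0.604 | 0.403 |
| $\rho^*$ | 0.571 | 0.271 |

At their estimate $p=0.319$, the factor in Theorem 6(3) is about $0.88$. In Example 4, the same budget that raises $\Lambda$ from $0.197$ to $0.341$ when spent on the band lowers it to $0.123$ when spent on $\rho^*$.

## 7 Discussion

The case for targeting typical students survives heterogeneous preferences, with two changes. For a worst-case guarantee under a unimodal density, the target is the mode and vouchers should be randomized. A band can crowd disadvantaged students into a narrow range of scores, and some preference profiles turn that crowding against them.

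The results have limits. The list in Theorem 5 is doubly exponential, so the theorem establishes tractability in principle and is not a practical algorithm. We do not know whether Theorem 2 holds with a power of $\delta$. The markets that approach the supremum in Theorem 3 use populations of very different sizes and should not be read as typical. We have not determined the exact minimax average mistreatment at a fixed $p$. Finally, we do not cover school-specific priorities or programs that depend on a student's own list.

## Appendix A. Proof of Theorem 2

Split each school into unit seats, which students list consecutively in a fixed order. This does not change anyone's school. Ties in time have probability zero and are ignored. All $O(\cdot)$ constants are absolute, and $C\ge1$ necessarily.

**Lemma 8.** *Deleting students, while the others keep their times, can only enlarge the set of seats that are free at any moment.*

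*Proof.* Let $S$ and $S'$ be the free sets with and without the deletion. We show by induction that $S\supseteq S'$. A deleted student shrinks only $S'$. If a remaining student's choice from $S$ lies in $S'$, it is also her choice from $S'$. Otherwise, removing it from $S$ preserves the inclusion. ∎

### A.1 Notation

Let $\mu,\mu'$ be the matchings in the two runs. Let $\tau(s),\tau'(s)$ be the times at which seat $s$ is taken, with value $\infty$ if it never is.

For a fixed student $i$, let $\theta(s),\theta'(s)$ be the same times with $i$ deleted. They are independent of $(T_i,T_i')$. We use two facts, and their primed versions:

- Student $i$ takes the first seat on her list with $\theta(s)>T_i$.
- By Lemma 8, $\tau\le\theta$.

Let $R=\lfloor(\frac12\ln(1/\delta))^{2/5}\rfloor$. If $R<10$, the theorem is trivial for large $K_0$. So assume $R\ge10$, and set
$$a_j=R^{\,j-R^2-1}\quad(0\le j\le R^2),\qquad \Delta=a_0/2.$$
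The largest scale is $a_{R^2}=1/R$. Since $(2R^2+2)\ln R+\ln4\le2R^{5/2}\le\ln(1/\delta)$, we have $\delta\le\Delta^2$. Call $i$ *steady* if $|T_i-T_i'|\le\Delta$. By Markov's inequality, this fails with probability at most $\Delta$.

Fix $t\in[0,1]$ and define
$$S(a)=\{s:\tau'(s)\le t,\ \tau(s)>\tau'(s)+a\},\qquad D_t=\{s:\tau'(s)\le t,\ \tau(s)>t+1/R\}.$$
Note that $D_t\subseteq S(a)$ for $a\le1/R$.

Let $W$ be uniform on $[-\frac12,\frac12]$ and independent of everything else. Let $\eta_i(a)$ be the $L^1$ distance between the densities of $T_i+aW$ and $T_i+aW-3a$.

### A.2 An inequality for one student

**Lemma 9.** *For every student $i$ and every $a=a_j$ with $j<R^2$,*
$$\Pr[\mu'(i)\in S(Ra)]\le\Pr[\mu(i)\in S(a)\setminus D_t]+\eta_i(a)+O(C/R).$$

*Proof.* Condition on the times of the other students, which fixes $\theta$ and $\theta'$. Drop the index from $T_i,T_i'$ and put $U=T+aW$. Then $|U-T|\le a/2$, and $|U-T'|\le a$ if $i$ is steady.

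For real $u$, let $\Pi(u)$ be the longest initial segment of the list of $i$ all of whose seats satisfy $\theta'(s)\le\min\{u+a,t\}$. It grows with $u$. Let $H(u)$ be the maximum of $\theta$ over $\Pi(u)$. Let $H^+(u)$ be the maximum over $\Pi(u)$ together with the next seat on the list, if there is one. An empty maximum is $-\infty$. Define
$$\mathcal G=\{u\le t+a:\ H(u)>u+4a\},$$
$$\mathcal B=\{u:\ u-a<H(u)\le u+4a,\ \ H^+(u)>u+(R-1)a\}.$$

*Claim 1: if $i$ is steady and $s=\mu'(i)\in S(Ra)$, then $U\in\mathcal G\cup\mathcal B$.*

We have $T'=\tau'(s)\le t$, so $U\le t+a$. Every seat listed before $s$ has $\theta'\le T'\le\min\{U+a,t\}$, and so lies in $\Pi(U)$. Therefore
$$H^+(U)\ge\theta(s)\ge\tau(s)>T'+Ra\ge U+(R-1)a .$$
In particular $\tau(s)>T$. In the unprimed run, $s$ is thus free when $i$ picks and she does not take it. She must take a seat $d$ listed before $s$, so $H(U)\ge\theta(d)>T>U-a$. This proves the claim.

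*Claim 2: $\Pr[U\in\mathcal B]=O(C/R)$.*

Let $u<u'$ lie in $\mathcal B$. If $\Pi(u)=\Pi(u')$, then $u'-a<H(u)\le u+4a$, so $u'-u<5a$. Otherwise $\Pi(u')$ contains the seat following $\Pi(u)$. Then
$$u+(R-1)a<H^+(u)\le H(u')\le u'+4a,$$
so $u'-u>(R-5)a$.

Hence $\mathcal B$ has measure at most $5a$ in any interval of length $(R-5)a$. The variable $U$ lies in $[-1,2]$ and has density at most $C$. So $\Pr[U\in\mathcal B]\le C\big(15/(R-5)+5a\big)=O(C/R)$.

*Claim 3: if $u=U-3a\in\mathcal G$, then $\mu(i)\in S(a)\setminus D_t$.*

Here $u+2.5a\le T\le u+3.5a<H(u)$. Some seat of $\Pi(u)$ is therefore free when $i$ picks in the unprimed run, so she takes a seat $d\in\Pi(u)$. It satisfies $\tau'(d)\le\theta'(d)\le\min\{u+a,t\}$ and $\tau(d)=T>\tau'(d)+a$. Thus $d\in S(a)$. Also $\tau(d)\le t+4.5a\le t+1/R$, so $d\notin D_t$.

Finally, $\Pr[U\in\mathcal G]\le\Pr[U-3a\in\mathcal G]+\eta_i(a)$. Combine this with the three claims, add $\Delta\le1/R$ for the event that $i$ is not steady, and remove the conditioning. ∎

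### A.3 Summing over students and scales

Let $\phi$ be the density of $T_i$, so that $\|\phi\|_2^2\le C$. The difference of densities defining $\eta_i(a)$ is supported in an interval of length at most $2$. Its Fourier transform has modulus
$$|\hat\phi(\xi)|\,\Big|\frac{\sin(a\xi/2)}{a\xi/2}\Big|\,|1-e^{3\mathrm{i}a\xi}|\le4|\hat\phi(\xi)|\min\Big\{a|\xi|,\frac1{a|\xi|}\Big\}.$$
The scales are geometric, so the squares of these minima have a sum over $j$ that is bounded uniformly in $\xi$. By Cauchy–Schwarz and Plancherel, $\sum_{j<R^2}\eta_i(a_j)^2=O(C)$. A second use of Cauchy–Schwarz gives $\sum_{j<R^2}\eta_i(a_j)=O(\sqrt C\,R)$.

Every seat of $S(Ra)$ is taken by exactly one student in the primed run. Every seat is taken by at most one student in the unprimed run. Summing Lemma 9 over students therefore gives
$$\mathbb E|D_t|\le\mathbb E|S(a_j)|-\mathbb E|S(a_{j+1})|+\sum_i\eta_i(a_j)+O(Cn/R).$$
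Average over the $R^2$ values of $j$. The first two terms telescope, and $|S(a_0)|\le n$. Hence
$$\mathbb E|D_t|=O(Cn/R)\qquad\text{for every }t\in[0,1].\tag{1}$$

### A.4 From seats to losses

Fix $y\in[0,1)$ and let $M=\lceil\sqrt R\,\rceil$. We count the students with $L_i\le y<L_i'$.

Let $I_i$ be the initial segment of seats on the list of $i$ with loss at most $y$. We may assume it is nonempty. Let $\theta_i^*$ be the maximum of $\theta'$ over $I_i$, which is independent of $(T_i,T_i')$. If $L_i\le y<L_i'$, then $\mu(i)\in I_i$ and $\theta_i^*<T_i'\le1$.

Suppose further that $i$ is steady and $T_i'>\theta_i^*+1/M+1/R+\Delta$. Let $t$ be the least multiple of $1/M$ with $t\ge\theta_i^*$. Then $\tau'(\mu(i))\le t$ and $\tau(\mu(i))=T_i>t+1/R$. So $\mu(i)\in D_t$.

Distinct students hold distinct seats. By (1), the expected number of students with $L_i\le y<L_i'$ is thus at most
$$\sum_{k=0}^M\mathbb E|D_{k/M}|+n\Big[C\Big(\frac1M+\frac1R+\Delta\Big)+\Delta\Big]=O\big(Cn/\sqrt R\big).$$
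Integrating over $y$ bounds $\sum_i\mathbb E(L_i'-L_i)^+$. The hypotheses are symmetric in the two runs, so the same bound holds for $\sum_i\mathbb E(L_i-L_i')^+$. The choice of $R$ completes the proof. ∎

## Appendix B. Proof of Theorem 3

The function $A$ is continuous and nonincreasing, with limits $1+\mathrm{TV}(\rho)$ at $-\infty$ and $0$ at $+\infty$. Both score densities are at most $|A'|$. So for each student $j$ of either group, $A(Y_j)$ has a density $e_j\le1$, and students almost surely pick in increasing order of $A(Y_j)$.

**The inequalities.** The density bound gives $\Lambda\le\mathrm{TV}$. Next, for any $z$, the event $A(Y)\le1$ requires either $Y>z$ or $A(z)\le A(Y)\le1$. Since $A\ge\bar F$,
$$1-\Lambda\le\bar F_\rho(z)+(1-A(z))^+\le\bar F_\rho(z)+1-\bar F(z).$$
Thus $\Gamma\le\Lambda$.

**Upper bound.** Fix a market and $i\in G_2$. For $r\in[0,1]$, let $v(r)$ be her expected loss if she picks at time $r$ and the others pick at independent uniform times. Set $v(r)=1$ for $r>1$. The function $v$ is nondecreasing. Without bias, her expected loss at potential $x$ is $v(\bar F(x))$.

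Give each $j\ne i$ a uniform time $U_j$, and independently keep her with probability $e_j(U_j)$. The kept students and their times have the same joint law as the students with $A(Y_j)\le1$ and the times $A(Y_j)$. By Lemma 8, the expected loss of $i$ at score $y$ under $\rho$ is at most $v(A(y))$. This is trivially true when $A(y)>1$.

Since $Y_i\le X_i$, we have $A(Y_i)\ge\bar F(X_i)$. The difference $v(A(Y_i))-v(\bar F(X_i))$ is therefore nonnegative, and
$$\sigma_i\le\mathbb E\,v(A(Y_i))-\mathbb E\,v(\bar F(X_i))=\Lambda+\int_0^1(e_i-1)v\le\Lambda .$$

**Lower bound.** Fix a small $\varepsilon>0$ and choose $z$ with $A(z)=1-\varepsilon$. Then $\bar F_\rho(z)\le1-\Lambda$.

Approximate the set $\{f>f_\rho\}$ by a finite union of intervals. This yields a partition of $(z,\infty)$ into intervals $E_1,\dots,E_M$, numbered from the top, such that
$$d_k=\max\Big\{\int_{E_k}f,\ \int_{E_k}f_\rho\Big\}>0\qquad\text{and}\qquad\sum_kd_k\ge1-2\varepsilon .$$
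Intervals of zero mass are merged with a neighbor.

Population $k$ consists of $N_k=N^{M+1-k}$ students from a group whose score density attains $d_k$. They list schools $s_1,\dots,s_k$, in that order. School $s_k$ has capacity $\lceil(1-\varepsilon)d_kN_k\rceil$. One further student $i\in G_2$ lists only $s_M$. We examine the market without $i$ as $N\to\infty$.

*Under $\rho$.* With probability tending to $1$, for every $k$, enough members of population $k$ score in $E_k$ to fill $s_k$. By induction, $s_1,\dots,s_{k-1}$ are full before they pick. So $s_k$ is full once $E_k$ has been passed. Thus $i$ is admitted with probability at most $\bar F_\rho(z)+o(1)\le1-\Lambda+o(1)$.

*Without bias.* Use the uniform times $\bar F(X_j)$, and put $t_k=(1-2\varepsilon)(d_1+\dots+d_k)$, with $t_0=0$. With probability tending to $1$, for every $k$, the number of members of populations $k,\dots,M$ with times in $(t_{k-1},t_k]$ is below the capacity of $s_k$.

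By induction, $s_{k-1}$ has a free seat until time $t_{k-1}$, so nobody takes $s_k$ before then. Hence $s_k$ still has a free seat at time $t_k$. Thus $i$ is admitted with probability at least $(1-2\varepsilon)^2-o(1)$.

Her list-position loss is the indicator of rejection, so
$$\sigma_i\ge\Lambda-1+(1-2\varepsilon)^2-o(1).$$
Let $\varepsilon\to0$. Any rational share $p$ is obtained by adding students who list only one extra school. ∎

## Appendix C. Proof of Theorem 5

**The list.** Divide $[0,1]$ into $J$ equal cells. For each function $r_0$ that is constant on cells and takes values in $\{0,1/J,\dots,1\}$, include in $\mathcal R$ the function
$$r(u)=\inf_{u'\in[0,1]}\{r_0(u')+J^2|u-u'|\}.$$
It is $J^2$-Lipschitz and satisfies $0\le r\le r_0$. It equals $r_0$ at distance at least $J^{-2}$ from the boundaries between cells. It is nondecreasing if $r_0$ is.

Through $F$, the cells define $J$ intervals of potentials, each of mass $1/J$. Given $\rho$, let $\bar\rho$ be its $f$-weighted average on each interval. Round these averages down to obtain $r_0$, and let $\rho'=r\circ F$. Then
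$$\rho'\le\bar\rho,\qquad\int(\bar\rho-\rho')f\le3/J .$$
So $\rho'$ costs no more than $\rho$, and it is nondecreasing if $\rho$ is.

The function $\rho-\bar\rho$ has mean zero on each interval. Hence, for every $\psi$ of bounded variation,
$$\Big|\int(\rho-\rho')\psi f\Big|\le\frac{\operatorname{Var}\psi+3\sup|\psi|}{J},\tag{2}$$
where $\operatorname{Var}$ denotes total variation.

**Coupling the two markets.** Convert scores to times by
$$\kappa(y)=1-\tfrac12\big(F(y)+F(y+h)\big).$$
Under any program, every student's score density is at most $C(f(y)+f(y+h))=2C|\kappa'(y)|$. So her time has density at most $2C$.

For $i\in G_2$,
$$\Pr[Y_i\le y]=\int_{-\infty}^{y+h}w_if-\int_y^{y+h}\rho\,w_if .$$
Apply (2) with $\psi=w_i\mathbf 1_{(y,y+h]}$. The distribution functions of her times $T_i$ under $\rho$ and $T_i'$ under $\rho'$ differ by at most $\delta=12C/J$.

Couple $T_i$ and $T_i'$ by their quantiles, independently across students, and take $T_i=T_i'$ in $G_1$. For every nondecreasing $V:[0,1]\to[0,1]$,
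$$\mathbb E|V(T_i)-V(T_i')|\le\delta.\tag{3}$$
Indeed, the left side is the integral over $[0,1]$ of the absolute difference between the distribution functions of $V(T_i)$ and $V(T_i')$. Taking $V$ to be the identity shows that Theorem 2 applies.

Let $V_i(t)$ be the expected loss of $i$ if she picks at time $t$ and the others follow $\rho$. Define $V_i'$ in the same way for $\rho'$. Both are nondecreasing. By independence,
$$\mathbb E[L_i'-L_i\mid T_i,T_i']=V_i'(T_i')-V_i(T_i).$$
Together with (3), this gives
$$\mathbb E|V_i'(T_i')-V_i(T_i')|\le\mathbb E|L_i-L_i'|+\delta.\tag{4}$$

**Comparing mistreatment.** Let $V_i^0(x)$ be the expected loss of $i$ at potential $x$ without bias. For a program $\pi$, define
$$\Psi_i(\pi)=\int\Big(\pi(x)V_i(\kappa(x))+(1-\pi(x))V_i(\kappa(x-h))-V_i^0(x)\Big)^+w_i(x)f(x)\,dx .$$
This is her mistreatment if she faces $\pi$ while everyone else faces $\rho$. Thus $\Psi_i(\rho)=\sigma_i(\rho)$, and
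$$\sigma_i(\rho')\le\Psi_i(\rho')+\mathbb E|V_i'(T_i')-V_i(T_i')|,\qquad \Psi_i(\rho')\le\Psi_i(\bar\rho)+3C/J .$$

On each of the $J$ intervals, replace $w_i$ and the three monotone functions $V_i(\kappa(x))$, $V_i(\kappa(x-h))$ and $V_i^0(x)$ by their values at one point. This changes $\Psi_i(\pi)$ by $O(C/J)$, uniformly in $\pi$. On each interval, the integrand is now $f(x)$ times a fixed convex function of $\pi(x)$. Jensen's inequality gives
$$\Psi_i(\bar\rho)\le\Psi_i(\rho)+O(C/J).$$

Average over $G_2$, and use (4) and Theorem 2:
$$\sigma(\rho')\le\sigma(\rho)+O(C/J)+\frac{2K_0C}{p_0\,(\ln(J/(12C)))^{1/5}} .$$
For a large enough $K_1$, the error is at most $\varepsilon$. This proves part 1.

**The algorithm.** The cost of $r\circ F$ is $\int_0^1r$. For each $r\in\mathcal R$ within the budget, estimate $\sigma(r\circ F)$ as follows.

Draw $i$ uniformly from $G_2$, and draw her potential $x$. Conditional on $X_i=x$, simulate $\lceil100/\varepsilon^2\rceil$ independent pairs of markets, one under $r\circ F$ and one without bias. Record the positive part of the mean difference in her loss. This mean has standard deviation at most $\varepsilon/10$. So the recorded number lies in $[0,1]$, and its expectation is within $\varepsilon/10$ of $\sigma(r\circ F)$.

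Average $O(\varepsilon^{-2}J\ln J)$ independent records. By Hoeffding's inequality and a union bound, all the estimates are accurate to $\varepsilon/2$ with probability at least $0.99$. Return the program with the smallest estimate. By part 1, it is within $2\varepsilon$ of the infimum. ∎

## Appendix D. Proof of Theorem 6

**Part 1.** Each sequence $(f(x+jh))_{j\in\mathbb Z}$ is unimodal and tends to $0$ in both directions. So the functions $f_k$ are well defined and $h$-periodic.

The superlevel sets of $f$ are intervals. Hence, for each $k$, there is a half-open interval $I_k$ of length $kh$ such that, endpoints aside, every value of $f$ inside is at least every value outside.

Any half-open interval of length $kh$ contains exactly $k$ points of each progression $x+h\mathbb Z$. For almost every $x$, those in $I_k$ carry the $k$ largest values. Therefore
$$Q_k=\int_{I_k}f=\int_0^h(f_1+\dots+f_k),\qquad q_k=\int_0^hf_k .$$

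The ratio $(Q_k-c)/k$ is positive for large $k$ and tends to $0$, so its maximum $\lambda^*$ is positive and attained. We have $Q_k-k\lambda^*\le c$ for all $k\ge0$, with equality at $k^*$. Comparing with $k^*-1$ and $k^*+1$ gives $q_{k^*}\ge\lambda^*\ge q_{k^*+1}$. So $s$ exists, and $\int_0^h\ell=\lambda^*$.

Since $f_{k^*}\ge\ell\ge f_{k^*+1}$, almost everywhere we have $f\ge\ell$ on $I_{k^*}$ and $f\le\ell$ outside it. Thus $\rho^*$ vanishes almost everywhere outside $I_{k^*}$, and its cost is
$$\int_{I_{k^*}}(f-\ell)=Q_{k^*}-k^*\lambda^*=c .$$

Let $u=(1-\rho^*)f=\min\{f,\ell\}$. Then $f(y)-f_{\rho^*}(y)=u(y)-u(y+h)$. Along the progression through $x$, the function $u$ is unimodal, has maximum $\ell(x)$ and tends to $0$. Its decreases therefore add up to $\ell(x)$, and
$$\mathrm{TV}(\rho^*)=\int_0^h\sum_{j\in\mathbb Z}\big(u(x+jh)-u(x+(j+1)h)\big)^+dx=\int_0^h\ell=\lambda^* .$$
Theorem 3 now gives $\sigma_i(\rho^*)\le\lambda^*$.

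**Part 2.** Let $\mathcal M_N(z)$ be the market with one school of capacity $\max\{1,\lfloor N\bar F(z)-N^{2/3}\rfloor\}$. It is listed by $N$ advantaged students and one disadvantaged student $i$.

Let $\pi_N(y)$ be the probability that $i$ is admitted with score $y$. This function is nondecreasing and does not depend on the program. If $\bar F(z)>0$, Chebyshev's inequality gives
$$\pi_N(y)\to0\ \text{ when } y\le z,\qquad \pi_N(y)\to1\ \text{ when }\bar F(y)<\bar F(z).\tag{5}$$
By dominated convergence,
$$\sigma_i(\rho)=\int(1-\rho(x))\big(\pi_N(x)-\pi_N(x-h)\big)f(x)\,dx\ge\int_z^{z+h}(1-\rho)f-o(1),$$
uniformly in $\rho$. The inequality is trivial when $\bar F(z)=0$.

Divide $I_{k^*}$ into $k^*$ windows of length $h$. Take the disjoint union of the markets $\mathcal M_N(z)$, as $z$ ranges over the left endpoints of the windows. Every program of cost at most $c$ has
$$\sigma(\rho)\ge\frac1{k^*}\int_{I_{k^*}}(1-\rho)f-o(1)\ge\lambda^*-o(1).$$
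Adding students who list only one extra school produces any rational share $p$, without changing the mistreatment of these $k^*$ students.

**Part 3.** By the same averaging over windows, some $z$ has $\gamma:=\bar F(z)-\bar F_\rho(z)\ge\lambda^*$. Fix an integer $M\ge1$ and put
$$t=\bar F(z),\qquad\omega=\frac{pM}{pM+1-p},\qquad t_j=t-\gamma\omega^j\quad(0\le j\le M),\qquad\nu=\frac{1-p}M .$$
Then $t_0=\bar F_\rho(z)$, and $\nu(t-t_j)=p(t_j-t_{j-1})$ for $j\ge1$.

Build a market as follows. The $pn$ disadvantaged students list $s_0,s_1,\dots,s_M$. The advantaged students form $M$ blocks of size $\nu n$, and block $j$ lists a school $s_j'$ followed by $s_j$. Every listed school has loss $0$. Up to rounding, the capacities are:

- $pt_0n$ for $s_0$;
- $p(t_j-t_{j-1})n$ for $s_j$, $j\ge1$;
- $\nu t_jn$ for $s_j'$.

The following statements hold with probability tending to $1$ as $n\to\infty$.

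*Without bias.* Use the uniform times $\bar F(X_i)$. The disadvantaged students alone suffice to fill $s_0,\dots,s_j$ by time $t_j+o(1)$. Block $j$ does not exhaust $s_j'$ before time $t_j-o(1)$, so it takes only $o(n)$ seats of $s_j$. Hence $pt_Mn-o(n)$ disadvantaged students are matched.

*Under $\rho$.* Consider the moment when score $z$ is passed. By then $pt_0n+o(n)$ disadvantaged students have picked, so they hold $o(n)$ seats outside $s_0$. Also $\nu tn+o(n)$ members of block $j$ have picked, which is the joint capacity of $s_j'$ and $s_j$ up to $o(n)$. So only $o(n)$ seats of $s_j$ remain. Hence at most $pt_0n+o(n)$ disadvantaged students are ever matched.

It follows that $\sigma(\rho)\ge t_M-t_0-o(1)=\gamma(1-\omega^M)-o(1)$. Finally, $\omega^M\to e^{-(1-p)/p}$ as $M\to\infty$. ∎

## Appendix E. Proof of Proposition 7

**Part 1.** If $\rho$ is nondecreasing, presenting a lower potential lowers the student's score in the sense of stochastic dominance. It does not affect other scores, so it cannot reduce her expected loss.

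Conversely, suppose that $x'<x$ lie in an open interval where $f>0$, and that $\rho(x')>\rho(x)$. By subdividing, we may assume $x-x'<h$. Choose $z$ in that interval with $x-h<z<x'$. By (5), her probability of admission in $\mathcal M_N(z)$ tends to $\rho(x)$ if she presents $x$, and to $\rho(x')$ if she presents $x'$. For large $N$ she gains by presenting $x'$.

**Part 2.** If $\rho$ is nondecreasing, its $f$-weighted average on $[0,h]$ is at most its cost. Hence
$$\Lambda\ge\Gamma\ge\int_0^h(1-\rho)f\ge(1-c)(1-b).$$
The uniform lottery has $\mathrm{TV}=(1-c)(1-b)$, so it attains this bound.

**Part 3.** Give a student with potential $x$ the fraction of a voucher that brings her score to
$$y(x)=\max\big\{x-h,\ \inf\{y:F_\rho(y)\ge F(x)\}\big\}.$$
We have $F(y)\le F_\rho(y)\le F(y+h)$ for all $y$. So $x-h\le y(x)\le x$, and the second term attains the maximum for $F$-almost every $x$. Thus $y(X)$ has density $f_\rho$.

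By Fubini's theorem,
$$\mathbb E[X-y(X)]=\int(F_\rho-F)=h\int(1-\rho)f .$$
The expected fraction of a voucher used is therefore $\int\rho f$.

The map $y$ is nondecreasing, which gives incentive compatibility. The upper bound in Appendix B used only independence, the score density $f_\rho$ and the inequality $Y\le X$. It therefore applies unchanged. ∎
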